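# A (2k−1)-Direction Theorem for the Infinite Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract** The 3-Slope Theorem of Cornuéjols and Molinaro gives facets of the 2-row infinite relaxation with three slopes and three boundary directions. We ask how few directions a facet can have when its slopes are unrestricted. For continuous piecewise linear functions that genuinely depend on $k$ rows, the minimum is exactly $2k-1$, whereas the facets of the $(k+1)$-Slope Theorem have $k(k+1)/2$ directions. The lower bound follows from a stronger necessary condition for extremality, which is the count that governs rigidity of graphs in the plane. We also show that a function attaining the bound has directions that form a tree of coplanar triples. Conversely, under a non-integrality condition on the right-hand side, every such rational configuration is the direction set of a facet. The same holds for every irreducible supersolvable rational configuration.

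**Keywords** Integer Programming, Cutting Planes, Infinite Relaxation, Boundary Directions, Matroid Union

**Mathematics Subject Classification (2000)** 90C10

## 1 Introduction

Take $k$ rows of a simplex tableau of a pure integer program, drop the nonnegativity of the basic variables, and allow every vector as a nonbasic column. The result is the *infinite relaxation* of Gomory and Johnson [9]:

$$f+\sum_{r\in\mathbb R^k} r s_r\in\mathbb Z^k,\qquad s_r\in\mathbb Z_+,\qquad s\text{ has finite support.}\tag{IR}$$

Throughout, $k\ge2$, $f\in\mathbb R^k\setminus\mathbb Z^k$ and $b=-f$.

**Valid functions.** A function $\pi:\mathbb R^k\to\mathbb R_+$ is *valid* if $\sum_r\pi(r)s_r\ge1$ for all solutions of (IR). It is *genuinely $k$-dimensional* if it does not factor through a linear map to $\mathbb R^{k-1}$. In this paper, piecewise linear functions are always continuous.

**Minimal functions, extreme functions and facets.** A valid function is *minimal* if no other valid function lies below it, and *extreme* if it is not the midpoint of two distinct valid functions. It is a *facet* if no other valid function is tight at all the solutions where it is tight. Facets are extreme, and extreme functions are minimal. "Periodic" will mean $\mathbb Z^k$-periodic.

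**Theorem 1 (Gomory and Johnson [9])** *A function $\pi\ge0$ is minimal valid if and only if $\pi(0)=0$, $\pi$ is periodic and subadditive, and $\pi(x)+\pi(b-x)=1$ for all $x$.*

The best known sufficient conditions for being a facet count slopes. Gomory and Johnson [9] treated one row and two slopes. Cornuéjols and Molinaro [6] treated two rows and three slopes, and they brought in a second parameter: the number of *directions* of the boundaries between linear pieces. They showed that a 3-slope function has one or three directions, and that a minimal one with three is a facet. They also gave a non-extreme 4-slope function with two directions. In the extension to $k$ rows, directions were replaced by genuine dimension.

**Theorem 2 (Basu, Hildebrand, Köppe and Molinaro [2])** *A genuinely $k$-dimensional piecewise linear minimal valid function with at most $k+1$ slopes is a facet, and it has exactly $k+1$ slopes.*

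The slope counts of facets are unbounded [1], and there are extremality tests for the three directions of the standard triangulation of the plane [10]. However, it seems not to have been asked which directions a facet can have, or how few.

A genuinely $k$-dimensional function needs $k$ directions. The facets of Theorem 2 have $k(k+1)/2$: near the origin they are the maximum of $k+1$ affinely independent linear forms (see [2, Lemma 18]), and each pair of forms contributes a direction. We know of no earlier genuinely $k$-dimensional piecewise linear facet with fewer.

**Our results.** We record a direction by its normal line, write $D(\pi)$ for the set of directions of $\pi$, and write $r(A)$ for the dimension of the span of $A$. A *2-tree* is obtained from one direction by repeatedly adding two directions that lie outside the current span and are coplanar with an old direction. Section 2 gives precise definitions.

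**Theorem 3 ($(2k-1)$-Direction Theorem)**

*(a) A genuinely $k$-dimensional piecewise linear extreme function has at least $2k-1$ directions.*

*(b) If it has exactly $2k-1$, they form a 2-tree.*

*(c) For every $f\notin\mathbb Z^k$ and every $N\ge2k-1$, there is a genuinely $k$-dimensional piecewise linear facet with exactly $N$ directions.*

Part (a) is a special case of the next theorem. Neither requires the directions to be rational.

**Theorem 4** *If $\pi$ is piecewise linear and extreme, then every partition of $D(\pi)$ into nonempty sets $D_1,\dots,D_m$ satisfies*

$$\sum_{j=1}^m\bigl(2r(D_j)-1\bigr)\ \ge\ 2r(D(\pi))-1.\tag{1}$$

For directions given by the edges of a graph, (1) is the criterion of Lovász and Yemini [12] for generic rigidity in the plane (Section 6). The proof also shows that cuts with few directions are implied by cuts from few rows.

**Corollary 1** *A piecewise linear minimal valid function with at most $2n$ directions is a convex combination of functions $\varphi\circ U$, where $U$ is an integer matrix with at most $n$ rows and $\varphi$ is minimal valid for $Uf$.*

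For the converse we use *layered* sets, a class that contains all 2-trees and all planar sets of at least three directions.

**Theorem 5** *Let $D$ be a layered set of rational directions in $\mathbb R^k$. Assume that $d\cdot f\notin\mathbb Z$ for every primitive integer vector $d$ that spans a direction of $D$. Then there is a piecewise linear facet $\pi$ with $D(\pi)=D$.*

For rational directions and such $f$, this gives two complete answers. A spanning set of $2k-1$ directions is the direction set of a facet if and only if it is a 2-tree. A spanning finite set in the plane is the direction set of a facet if and only if it has at least three elements.

The factor 2 in these results comes from the two arguments of the inequality $\pi(x)+\pi(y)\ge\pi(x+y)$. If (1) fails, $\pi$ is a sum of functions with disjoint direction sets. By matroid union, we can make all summands but one cancel from the inequality, some through the choice of $x$ and the others through the choice of $y$. Each summand is then subadditive, so $\pi$ is not extreme. For Theorem 5 we build summands that overlap, so that one can repair the failure of subadditivity of another.

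## 2 Notation and Definitions

Let $[m]=\{1,\dots,m\}$, and let $e_1,\dots,e_k$ be the unit vectors. For a function $g$ we put

$$\Delta g(x,y)=g(x)+g(y)-g(x+y),\qquad E(g)=\{(x,y):\Delta g(x,y)=0\}.$$

We write $g'(x;t)$ for the one-sided derivative of $g$ at $x$ along $t$.

**Walls and directions.** A function is *piecewise linear* if it is affine on each cell of a locally finite polyhedral complex covering $\mathbb R^k$. Its *slopes* are its gradients on the $k$-cells. A *wall* is a $(k-1)$-cell across which the slope changes. The change is normal to the wall, and the line it spans is the *direction* of the wall. For $k=2$ this is the notion of [6], turned by a right angle.

The set $D(g)$ of directions does not depend on the complex, and it is finite when $g$ is periodic. A *triangle* is a set of three distinct directions that lie in a 2-dimensional subspace.

**Definition 1** A finite set of directions in $\mathbb R^k$ is *layered* if it has a partition $D^1,\dots,D^k$ with the following properties, where $V_j=\operatorname{span}(D^1\cup\dots\cup D^j)$ and $V_0=\{0\}$.

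1. $\dim V_j=j$, and no direction of $D^j$ lies in $V_{j-1}$.
2. For $j\ge2$ we have $|D^j|\ge2$, and any two directions of $D^j$ form a triangle with a direction of an earlier layer.

It is a *2-tree* if $|D^j|=2$ for all $j\ge2$.

Apart from the requirement $|D^j|\ge2$, which excludes products, this is the description of supersolvable hyperplane arrangements in [4]. We need nothing from that theory.

## 3 Structural Properties of Directions

**Lemma 1** *Let $g$ be piecewise linear with $g(0)=0$. Then $g$ is linear on $D(g)^\perp$, and $\Delta g(x,v)=0$ for all $x$ and all $v\in D(g)^\perp$. If $g$ is periodic, it is invariant along $\mathbb Rv$ if and only if $v\in D(g)^\perp$. In particular, a periodic $g$ is genuinely $k$-dimensional if and only if $r(D(g))=k$.*

*Proof* Let $v\in D(g)^\perp$. Then $\nabla g\cdot v$ does not change across walls, so it is a constant $c$, and $g(x+sv)=g(x)+cs$. This gives the first statement. If $g$ is periodic, it is bounded, so $c=0$. Conversely, invariance along $\mathbb Rv$ makes every slope orthogonal to $v$. ∎

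The next lemma uses the standard description of a piecewise linear function by its jumps across walls. Related splittings appear in the study of Minkowski summands of zonotopes; see for instance [13].

**Lemma 2** *Let $g$ be piecewise linear with $g(0)=0$. Let $D_1,\dots,D_m$ partition a set $D\supseteq D(g)$ so that each triangle of $D$ lies in one part. Then $g=\sum_jg_j$, where $g_j$ is piecewise linear, $g_j(0)=0$, and the walls of $g_j$ are the walls of $g$ with direction in $D_j$.*

*Proof* For adjacent $k$-cells $C,C'$, let $J(C,C')$ be the affine function giving $g$ on $C'$ minus the one giving $g$ on $C$. It vanishes on $C\cap C'$. Put $J_j=J$ if $C\cap C'$ is a wall with direction in $D_j$, and $J_j=0$ otherwise.

Around a $(k-2)$-cell, the functions $J$ sum to zero and their gradients lie in a plane. If three or more directions occur there, they all belong to one part. If at most two occur, linear independence shows that the terms of each direction sum to zero separately. In both cases $J_j$ sums to zero around the cell.

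The complement of the cells of dimension at most $k-3$ is simply connected. Hence summing $J_j$ along chains of adjacent cells, starting from a fixed cell, defines a piecewise linear function $g_j$ with the required walls. The function $g-\sum_jg_j$ has no walls, so it is affine. We add it to $g_1$ and then subtract the constant $g_j(0)$ from each $g_j$. ∎

For subspaces $F_1,\dots,F_m$ and $J\subseteq[m]$, let

$$\delta(J)=\sum_{j\in J}\dim F_j-\dim\sum_{j\in J}F_j .$$

The function $\delta$ is nonnegative, nondecreasing and supermodular. It vanishes exactly when the sum is direct.

**Lemma 3** *Assume that $2\delta(J)\le|J|-1$ for every nonempty $J\subseteq[m]$. Then for each $i$, the set $[m]\setminus\{i\}$ is the union of two sets $X,Y$ with $\delta(X\cup\{i\})=\delta(Y\cup\{i\})=0$.*

*Proof* Let $I=[m]\setminus\{i\}$ and $n=\delta([m])$. For $B\subseteq I$ put $\sigma(B)=n-\delta([m]\setminus B)$. This function is integral, nondecreasing and submodular, with $\sigma(\emptyset)=0$ and $\sigma(I)=n$. By a theorem of Edmonds [8],

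$$\operatorname{rk}(A)=\min_{B\subseteq A}\bigl(\sigma(B)+|A\setminus B|\bigr)$$

is the rank function of a matroid on $I$. Note that $\operatorname{rk}(A)\le\sigma(A)\le n$.

By the matroid union theorem [14, Ch. 42], the largest union of two independent sets has size

$$\min_{A\subseteq I}\bigl(2\operatorname{rk}(A)+|I\setminus A|\bigr)\ \ge\ \min_{B\subseteq I}\bigl(2\sigma(B)+|I\setminus B|\bigr)\ \ge\ 2n.$$

The last inequality is the hypothesis for $J=[m]\setminus B$. So there are disjoint independent sets $I_1,I_2$ of size $n$. They satisfy $\sigma(I_1)=\sigma(I_2)=n$, that is, $\delta([m]\setminus I_1)=\delta([m]\setminus I_2)=0$. Take $X=I\setminus I_1$ and $Y=I\setminus I_2$. ∎

## 4 Decomposition Theorem

All our necessary conditions come from the following statement.

**Theorem 6 (Decomposition Theorem)** *Let $\pi$ be a piecewise linear minimal valid function. Let $D_1,\dots,D_m$ be a partition of $D(\pi)$ into nonempty sets such that*

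*(i) every triangle of $D(\pi)$ lies in one part;*

*(ii) $\sum_{j\in J}(2r(D_j)-1)\le 2r\bigl(\bigcup_{j\in J}D_j\bigr)-1$ for every nonempty $J\subseteq[m]$.*

*Then $\pi$ is a convex combination, with positive weights, of piecewise linear minimal valid functions $\pi_j$ with $D(\pi_j)=D_j$. In particular, $\pi$ is not extreme if $m\ge2$.*

### 4.1 Proof of the Decomposition Theorem

Write $\pi=\sum_jg_j$ as in Lemma 2, and let $F_j=\operatorname{span}D_j$. Condition (ii) says that $2\delta(J)\le|J|-1$.

We first show that each $g_i$ is subadditive. Take $X,Y$ from Lemma 3, and fix $x,y\in\mathbb R^k$. Since $F_i\cap\sum_{j\in X}F_j=\{0\}$, there is $x'$ with $x'-x\perp F_i$ and $x'\perp F_j$ for all $j\in X$. Likewise there is $y'$ with $y'-y\perp F_i$ and $y'\perp F_j$ for all $j\in Y$. By Lemma 1, $\Delta g_j(x',y')=0$ for every $j\ne i$, and $\Delta g_i(x',y')=\Delta g_i(x,y)$. Therefore

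$$\Delta g_i(x,y)=\Delta\pi(x',y')\ge0.$$

Since the nonnegative functions $\Delta g_j$ sum to $\Delta\pi$, we have $E(\pi)\subseteq E(g_j)$. In particular, $g_j(x+w)=g_j(x)+g_j(w)$ for $w\in\mathbb Z^k$. So $g_j$ agrees on $\mathbb Z^k$ with a linear function, and these linear functions sum to zero. After subtracting them, we may assume that each $g_j$ is periodic.

Now $g_j$ is bounded and $ng_j(x)\ge g_j(nx)$ for all positive integers $n$, so $g_j\ge0$. Since $(x,b-x)\in E(\pi)$, we have $g_j(x)+g_j(b-x)=g_j(b)$. As $g_j\neq0$, this forces $g_j(b)>0$. By Theorem 1, $\pi_j=g_j/g_j(b)$ is minimal valid, and the weights $g_j(b)$ sum to $\pi(b)=1$. ∎

### 4.2 The necessary conditions

Call a partition of $D(\pi)$ *optimal* if it minimizes $\sum_j(2r(D_j)-1)$ and has the fewest parts among the minimizers.

**Lemma 4** *An optimal partition satisfies (i) and (ii).*

*Proof* Merging the parts indexed by $J$, with $|J|\ge2$, strictly increases the sum. Hence $2\delta(J)\le|J|-2$. This gives (ii), which is trivial for $|J|=1$. It also shows that the spans of any two or three parts form a direct sum. If a triangle met several parts, one part would contain exactly one of its members. That member lies in the span of the other two, which contradicts directness. ∎

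*Proof of Theorem 4 and Theorem 3(a)* If $\pi$ is extreme, Lemma 4 and Theorem 6 show that an optimal partition has one part. This is (1). For Theorem 3(a), apply (1) to the partition into singletons and use Lemma 1. ∎

*Proof of Corollary 1* Apply Theorem 6 to an optimal partition. Splitting a part into singletons cannot lower the sum, so $2r(D_j)-1\le|D_j|\le2n$ and $r(D_j)\le n$.

The translations that preserve $\pi_j$ form a closed group containing $\mathbb Z^k$. Its identity component is therefore a rational subspace, and by Lemma 1 this subspace is $D_j^\perp$. Choose an integer matrix $U$ with this kernel that maps $\mathbb Z^k$ onto $\mathbb Z^{r(D_j)}$. Then $\pi_j=\varphi\circ U$, and $\varphi$ satisfies the conditions of Theorem 1 for $Uf$. ∎

*Proof of Theorem 3(b)* Let $D=D(\pi)$ and $|D|=2k-1$. Applying (1) to a nonempty set $A\subseteq D$ and the remaining singletons gives

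$$|A|\le2r(A)-1.\tag{2}$$

Call *blocks* the parts of the finest partition of $D$ that satisfies (i). We grow a block $B$ from a single direction, keeping a set $A\subseteq B$ with equality in (2). While $A\ne B$, some triangle meets both $A$ and $B\setminus A$. By (2), adding this triangle must raise the rank. So it has exactly one member in $A$, and its other two members lie outside $\operatorname{span}A$. Adding them preserves equality in (2).

Thus each block $B$ is a 2-tree in its span, and $|B|=2r(B)-1$. Condition (ii) for the partition into blocks is now (2) applied to a union of blocks. By Theorem 6 there is only one block. ∎

## 5 Facets with Prescribed Directions

We use the following result in the form given in [2, Theorem 20].

**Theorem 7 (Facet Theorem)** *A minimal valid function $\pi$ is a facet if $\theta=\pi$ is the only minimal valid function with $E(\pi)\subseteq E(\theta)$.*

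Our facet will be an average of functions $a_i$, one for each layer. Additivity near the origin will force $\theta$ into their span, and finitely many further equations will fix the coefficients.

The $a_i$ are modeled on a function of Lebair and Basu [11, Lemma 4], which equals $1/2$ except for a cone at the origin and its reflection at $b$. Their construction builds on the fill-in of [9] and the symmetrization of [3]. We replace the constant by a zigzag and insert further cones, which couple the summands.

### 5.1 Pyramids of slopes

A *base* is a pair $(Q,v)$, where $Q\subset\mathbb Q^k$ is finite and nonempty, $v\in\mathbb Z^k$, and $q\cdot v=1$ for all $q\in Q$. The next lemma is proved in Appendix A.

**Lemma 5** *For each base there is a convex combination $\bar q$ of $Q$, with positive weights, that has the following property. Put*

$$G=\{-\bar q\}\cup\{2q-\bar q:q\in Q\}.$$

*For every $\eta>0$ and every nonempty open set $W$, there is an odd, periodic, piecewise linear function $\beta$ with slopes in $G$ and $|\beta|\le\eta$, which for each $q\in Q$ has a wall of direction $\mathbb Rq$ meeting $W$.*

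Define

$$\psi(t)=\max_{\gamma\in G}\gamma\cdot t=2\max\Bigl\{0,\max_{q\in Q}q\cdot t\Bigr\}-\bar q\cdot t.$$

The origin is a convex combination of $G$ with positive weights, and $G$ spans the same space as $Q$. Hence $\psi(t)\ge c\operatorname{dist}(t,Q^\perp)$ for some $c>0$. Also $\psi(v)=\psi(-v)=1$.

**Lemma 6** *Let $L>0$, and let $a$ be periodic and piecewise linear with slopes in $LG$. On every line parallel to $v$, the function $s\mapsto a(x+sv)$ has slopes $L$ and $-L$, each on half of a period. Near an interior point of a descending interval, $a$ is affine on $\mathbb R^k$ with gradient $-L\bar q$.*

*Proof* The first claim holds because $\gamma\cdot v=\pm1$ for $\gamma\in G$ and $v\in\mathbb Z^k$.

The function $u(x)=a(x)+L\bar q\cdot x$ has slopes in $\{0\}\cup2LQ$. So it is nondecreasing along the cone $C=\{t:q\cdot t\ge0\ \forall q\in Q\}$, which has $v$ in its interior. If $p$ is interior to a descending interval, then $u(p-sv)=u(p+sv)$ for small $s>0$. Hence $u$ is constant on $(p-sv+C)\cap(p+sv-C)$, which is a neighborhood of $p$. ∎

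### 5.2 Coupling the summands

Consider bases $(Q_1,v_1),\dots,(Q_m,v_m)$ with $m\ge2$, and the corresponding $\bar q_i$, $G_i$ and $\psi_i$. Let $P$ be the set of primitive integer vectors parallel to members of $\bigcup_iQ_i$. Call $i$ and $j$ *adjacent* if some $d\in P$ lies in both $\operatorname{span}Q_i$ and $\operatorname{span}Q_j$.

**Lemma 7** *Assume that the adjacency graph is connected and that $d\cdot f\notin\mathbb Z$ for all $d\in P$. Then there are $L>0$ and periodic piecewise linear functions $a_1,\dots,a_m$ such that*

*(a) $a_i$ has slopes in $LG_i$, equals $L\psi_i$ near the origin, and has $\mathbb Rq$ as a direction for each $q\in Q_i$;*

*(b) $\pi=\frac1m\sum_ia_i$ is minimal valid;*

*(c) if $\theta\in\operatorname{span}\{a_1,\dots,a_m\}$ is minimal valid and $E(\pi)\subseteq E(\theta)$, then $\theta=\pi$.*

*Proof* **Marked points.** For $j=2,\dots,m$, choose points $x^j,y^j$ and put $z^j=b-x^j-y^j$. Let $\mathcal X$ consist of the origin and all the points $x^j,y^j,z^j$.

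The members of $\mathcal X\cup(b-\mathcal X)$ are affine functions of the chosen points. Their linear parts are distinct, except for the pair $0,b$, and $d\cdot b\notin\mathbb Z$ for $d\in P$. So a generic choice gives $d\cdot(s-s')\notin\mathbb Z$ for all $d\in P$ and all distinct members $s,s'$. Fix $\rho>0$ such that each of these numbers is at distance more than $2\rho\|d\|$ from $\mathbb Z$.

Let $U_i(s)$ be the set of points at distance at most $\rho$ from $s+\mathbb Z^k+Q_i^\perp$. If $x\in U_i(s)$ and $d\in P\cap\operatorname{span}Q_i$, then $d\cdot(x-s)$ is within $\rho\|d\|$ of $\mathbb Z$. Therefore

$$U_i(s)\cap U_j(s')=\emptyset\quad\text{if }s\ne s'\text{ and }i,j\text{ are equal or adjacent.}\tag{3}$$

For fixed $i$, these finitely many disjoint closed sets cannot cover $\mathbb R^k$, since it is connected. Let $W_i$ be the complement of their union, a nonempty open set.

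**The functions.** Put $\phi_i(x)=L\min_{w\in\mathbb Z^k}\psi_i(x-w)$, with $L$ so large that $\phi_i\ge1$ outside $U_i(0)$ for every $i$. Since $Q_i$ is rational, $\mathbb Z^k$ projects to a discrete subgroup of $\operatorname{span}Q_i$. Hence $\phi_i$ is periodic and piecewise linear with slopes in $LG_i$, and it equals $L\psi_i$ near the origin.

Using Lemma 5, choose $B_i(x)=\frac12+L\beta_i(x-\frac b2)$ with values in $[\frac9{20},\frac{11}{20}]$ and with walls of all the directions $\mathbb Rq$, $q\in Q_i$, meeting $W_i$. Note that $B_i(x)+B_i(b-x)=1$.

Let $\varepsilon=1/(60m)$. Define heights by $H_i(0)=0$ and, for $s\in\{x^j,y^j,z^j\}$,

$$H_j(s)=\tfrac13+\varepsilon,\qquad H_1(s)=\tfrac13-\varepsilon,\qquad H_i(s)=\tfrac13\quad(i\ne1,j).$$

Thus $\sum_iH_i(s)=m/3$ for every $s\ne0$. Finally, put

$$\Lambda_i(x)=\min_{s\in\mathcal X}\bigl(H_i(s)+\phi_i(x-s)\bigr),\qquad a_i(x)=\max\bigl\{\min\{B_i(x),\Lambda_i(x)\},\ 1-\Lambda_i(b-x)\bigr\}.$$

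The function $a_i$ is periodic and piecewise linear with slopes in $LG_i$. By (3) and the choice of $L$,

$$a_i(x)=\begin{cases}\min\{B_i(x),\ H_i(s)+\phi_i(x-s)\}&x\in U_i(s),\ s\in\mathcal X,\\ \max\{B_i(x),\ 1-H_i(s)-\phi_i(b-x-s)\}&x\in U_i(b-s),\ s\in\mathcal X,\\ B_i(x)&x\in W_i.\end{cases}$$

This proves (a). It also shows that $a_i\ge0$, that $a_i(s)=H_i(s)$ for $s\in\mathcal X$, and that $a_i(x)+a_i(b-x)=1$. Periodicity and the restriction on slopes give

$$a_i(x+y)\le a_i(y)+\phi_i(x).\tag{4}$$

**Subadditivity.** Fix $x,y,z$ with $x+y+z=b$, and let

$$T_i=\Delta a_i(x,y)=a_i(x)+a_i(y)+a_i(z)-1.$$

Call a point $p$ *low for $i$* if $a_i(p)<9/20$. Such a point lies in $U_i(s)$ for a unique $s\in\mathcal X$, which we call its *label*, and $a_i(p)=H_i(s)+\phi_i(p-s)$. For each $i$ one of three cases holds.

1. One of $x,y,z$ is low with label $0$. Then $T_i\ge0$, by (4) and the symmetry of $T_i$ in the three points.
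2. None is low with label $0$, and one is not low. Then $T_i\ge\frac9{20}+\frac23-2\varepsilon-1\ge\frac1{10}$.
3. All three are low with nonzero labels. Then $T_i\ge-3\varepsilon$.

Suppose that $\sum_iT_i<0$. Case 2 cannot occur, because $\frac1{10}-3m\varepsilon>0$, and Case 3 must occur for some $i$. If $i$ is in Case 3 and $j$ is adjacent to $i$, then (3) excludes Case 1 for $j$. So $j$ is in Case 3, and by (3) it has the same labels. By connectivity, all indices are in Case 3 with common labels $s_1,s_2,s_3$. But then

$$\sum_iT_i\ge\sum_i\bigl(H_i(s_1)+H_i(s_2)+H_i(s_3)-1\bigr)=0,$$

a contradiction. Theorem 1 now gives (b).

**The coefficients.** The value $\Delta a_i(x^j,y^j)$ is $3\varepsilon$ for $i=j$, is $-3\varepsilon$ for $i=1$, and is $0$ otherwise. So $(x^j,y^j)\in E(\pi)$. If $\theta=\sum_i\lambda_ia_i$ is as in (c), we get $\lambda_j=\lambda_1$ for all $j$. Then $\theta(b)=1$ gives $\theta=\pi$. ∎

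Call a pair $(x,t)$ *steep for $a_i$* if $a_i'(x;t)=L\psi_i(t)$. The pair $(0,t)$ is always steep.

**Lemma 8** *Let $\pi$ be as in Lemma 7, and let $\theta$ be minimal valid with $E(\pi)\subseteq E(\theta)$. Then $\theta$ is Lipschitz continuous. If $(x,t)$ is steep for all the $a_i$, then $\theta'(x;t)$ exists and equals $\theta'(0;t)$.*

*Proof* For fixed $t$, the function $s\mapsto\pi(st)$ is linear for small $s\ge0$. So $s\mapsto\theta(st)$ is additive there. It is bounded, since $0\le\theta\le1$, and hence it is linear there. Taking $t=\pm e_1,\dots,\pm e_k$ and using subadditivity gives $\theta(u)\le C\|u\|$ near the origin. By subadditivity again, $\theta$ is Lipschitz.

If $(x,t)$ is steep for all the $a_i$, then $(x,st)\in E(\pi)$ for small $s\ge0$. Hence $\theta(x+st)-\theta(x)=\theta(st)$. ∎

### 5.3 Proof of Theorem 5

Let $D^1,\dots,D^k$ be the layers of $D$. Choose $v_j\in\mathbb Z^k$ orthogonal to $V_{j-1}$ but not to $V_j$. Let $Q_j$ consist of the vectors $q$ that span a direction of $D^j$ and satisfy $q\cdot v_j=1$.

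If $q,q'\in Q_j$ are distinct, then $q-q'$ spans the intersection of $\operatorname{span}\{q,q'\}$ with $V_{j-1}$. By Definition 1, this is a direction of an earlier layer. Hence every $j\ge2$ is adjacent to a smaller index, and Lemma 7 applies with $m=k$. Note that $a_i$ and $\psi_i$ are invariant along $v_j$ whenever $i<j$.

**The directions of $\pi$.** Differences of members of $G_j$ are multiples of vectors $q$ or $q-q'$. So $D(a_j)\subseteq D^1\cup\dots\cup D^j$, and $D(\pi)\subseteq D$.

Conversely, take a direction in $D^j$ and a generic point on a wall of $a_j$ with that direction. The functions $a_1,\dots,a_{j-1}$ are affine near this point, because they do not have that direction. Move the point along $v_{j+1}$ into the interior of a descending interval of $a_{j+1}$. Then do the same with $v_{j+2}$ and $a_{j+2}$, and so on. Each move leaves the earlier functions unchanged. By Lemma 6, near the final point $\pi$ differs from $a_j/k$ by an affine function. Thus $D(\pi)=D$.

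**Uniqueness.** Call a continuous periodic function $g$ *$j$-regular* if it has two properties:

- it is invariant under translations by $V_j^\perp$;
- $g'(x;t)$ exists and equals $g'(0;t)$ whenever $(x,t)$ is steep for $a_1,\dots,a_j$.

The $j$-regular functions form a vector space, which contains $a_j$ when $j\geq1$. The $0$-regular functions are constant. We claim that *if $g$ is $j$-regular and $j\ge1$, then $g-\lambda a_j$ is $(j-1)$-regular for some $\lambda$.*

Write $v=v_j$. All pairs $(x,\pm v)$ are steep for $a_1,\dots,a_{j-1}$. On a line parallel to $v$, the pair $(x,v)$ is steep for $a_j$ inside ascending intervals, and $(x,-v)$ is steep for $a_j$ inside descending intervals. A continuous function with a constant one-sided derivative on an interval is affine there. So along the line, $g$ has slope $\alpha=g'(0;v)$ on ascending intervals and slope $-g'(0;-v)$ on descending ones. Each kind fills half of a period and $g$ is periodic, so $g'(0;-v)=\alpha$.

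It follows that $\tilde g=g-(\alpha/L)a_j$ is invariant along $v$. Hence it is invariant under $V_{j-1}^\perp=V_j^\perp+\mathbb Rv$.

Now let $(x,t)$ be steep for $a_1,\dots,a_{j-1}$. Choose $\tilde x\in x+\mathbb Rv$ in the interior of a descending interval of $a_j$. Choose $\tilde t\in t+\mathbb Rv$ with $q\cdot\tilde t\le0$ for all $q\in Q_j$. The pair $(\tilde x,\tilde t)$ is still steep for the earlier functions. By Lemma 6,

$$a_j'(\tilde x;\tilde t)=-L\bar q_j\cdot\tilde t=L\psi_j(\tilde t),$$

so it is also steep for $a_j$. Since $\tilde g$ is $j$-regular and invariant along $v$,

$$\tilde g'(x;t)=\tilde g'(\tilde x;\tilde t)=\tilde g'(0;\tilde t)=\tilde g'(0;t).$$

This proves the claim.

Let $\theta$ be minimal valid with $E(\pi)\subseteq E(\theta)$. By Lemma 8, $\theta$ is $k$-regular. Applying the claim $k$ times shows that $\theta-\sum_j\lambda_ja_j$ is constant for suitable $\lambda_j$. Evaluating at the origin shows that the constant is zero. Lemma 7(c) gives $\theta=\pi$, and $\pi$ is a facet by Theorem 7. ∎

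### 5.4 Proof of Theorem 3(c)

Reorder the coordinates so that $f_1\notin\mathbb Z$. For each $j\ge2$, infinitely many positive integers $n$ satisfy $f_1+nf_j\notin\mathbb Z$, since two consecutive failures would force $f_1\in\mathbb Z$. Choose a set $N_j$ of at least two such integers, with $1+\sum_j|N_j|=N$.

The layers $D^1=\{\mathbb Re_1\}$ and $D^j=\{\mathbb R(e_1+ne_j):n\in N_j\}$ satisfy the hypotheses of Theorem 5. The resulting facet is genuinely $k$-dimensional by Lemma 1. ∎

## 6 Tightness and Counterexamples

**Graphs.** Put $e_0=0$. The walls of the standard triangulation of $\mathbb R^k$ have the directions $\mathbb R(e_i-e_j)$, $0\le i<j\le k$. So the directions of a function that is piecewise linear on a scaled copy of this triangulation form a graph on $\{0,\dots,k\}$.

Lovász and Yemini [12] proved that a graph on $n$ vertices is generically rigid in the plane if and only if $\sum_j(2n_j-3)\ge2n-3$ for every partition of its edges into nonempty sets, where the $j$th set touches $n_j$ vertices. Since $r(D_j)\le n_j-1$, Theorem 4 gives the following.

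**Corollary 2** *If a genuinely $k$-dimensional piecewise linear extreme function has all its directions among the $\mathbb R(e_i-e_j)$, then its graph is generically rigid in the plane.*

**The count (1) is not sufficient.** Let $k\ge3$, and take $2k-1$ directions such that any $k$ of them are independent. Every nonempty subset satisfies (2), so (1) holds. There is no triangle, so by Theorem 3(b) this is not the direction set of an extreme function.

**Layers are not necessary.** In a layered set every direction lies in a triangle. One might hope that this is true of all genuinely $k$-dimensional facets, and that Theorem 3(a) follows just by counting triangles. The next example shows otherwise.

**Theorem 8** *Let $k=3$ and $d=(2,3,-1)$. Assume that none of $f_1,f_2,f_3,d\cdot f$ is an integer. Then there is a piecewise linear facet whose directions are $\mathbb Rd$ and the six lines $\mathbb R(e_i-e_j)$, $0\le i<j\le3$. The direction $\mathbb Rd$ lies in no triangle.*

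*Proof* No coordinate of $d$, and no sum of two or three coordinates, is zero. Hence $d$ is not coplanar with two of the other directions.

Apply Lemma 7 to $Q_1=\{e_1,e_2,e_3\}$, $v_1=(1,1,1)$ and $Q_2=\{d\}$, $v_2=-e_3$. Here $\psi_2(t)=|d\cdot t|$. The function $\psi_1$ is linear on the four cones generated by three of $-e_1,-e_2,-e_3,(1,1,1)$. All seven directions of $\pi$ appear at the origin, and there are no others. On the four generators, $d$ takes the values $-2,-3,1,4$. So $d^\perp$ cuts each cone in two, giving eight full-dimensional cones.

Let $\theta$ be minimal valid with $E(\pi)\subseteq E(\theta)$, and let $\chi=\theta'(0;\cdot)$. Near the origin $\pi$ is linear on each of the eight cones. So $\chi$ is additive and positively homogeneous on each of them, and hence linear on each.

By Lemma 2, $\chi$ is the sum of a function that is linear on the four cones and a function that is linear on the two sides of $d^\perp$. The first is determined by its values on the four generators, so it is a multiple of $\psi_1$ plus a linear function. The second is a multiple of $\psi_2$ plus a linear function. Thus

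$$\chi(t)=\lambda_1L\psi_1(t)+\lambda_2L\psi_2(t)+c\cdot t.$$

At almost every $x$, the functions $a_1,a_2$ are locally affine and $\theta$ is differentiable. Then $(x,t)$ is steep for both $a_1$ and $a_2$ for all $t$ in one of the eight cones. Lemma 8 gives $\nabla\theta(x)=\lambda_1\nabla a_1(x)+\lambda_2\nabla a_2(x)+c$. Since $\theta$ is Lipschitz, $\theta-\lambda_1a_1-\lambda_2a_2$ is linear, and by periodicity it is zero. Lemma 7(c) and Theorem 7 finish the proof. ∎

## 7 Conclusions

For continuous piecewise linear facets that genuinely use $k$ rows, the possible numbers of directions are exactly the integers from $2k-1$ on. The facets with the fewest slopes also have the fewest directions when $k=2$, but not when $k\ge3$.

We have not characterized all direction sets of facets for $k\ge3$, and Section 6 shows that neither (1) nor layering does so. A natural test case is whether a genuinely $k$-dimensional piecewise linear facet can have no triangle at all. By Theorem 3 it would need at least $2k$ directions. We also leave open the realization of prescribed irrational directions, and the corresponding questions for discontinuous functions.

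## A Proof of Lemma 5

We build $\beta$ by nesting one-dimensional zigzags, in the spirit of the multi-row constructions of Dey and Richard [5, 7].

Let $\zeta$ be the odd 4-periodic function with $\zeta(s)=s$ on $[-1,1]$ and $\zeta(s)=2-s$ on $[1,3]$. Write $Q=\{q_1,\dots,q_n\}$. Start with $h_1(x)=q_1\cdot x$ and $\mu_1=q_1$. For $l\ge2$, put

$$h_l(x)=\frac{h_{l-1}(x)+q_l\cdot x}{2}+\frac{\zeta\bigl(K_l(h_{l-1}(x)-q_l\cdot x)\bigr)}{2K_l},\qquad \mu_l=\frac{\mu_{l-1}+q_l}{2},$$

where $K_l$ is a large integer. We claim that $h_l$ is odd, that its slopes are exactly $q_1,\dots,q_l$, and that $h_l(x)-\mu_l\cdot x$ is $M_l\mathbb Z^k$-periodic for some positive integer $M_l$.

Assume this for $l-1$. Oddness is clear. Where $\zeta'=1$, the slope of $h_l$ is that of $h_{l-1}$, and where $\zeta'=-1$, it is $q_l$. For each $i<l$, fix a cell on which $h_{l-1}$ has slope $q_i$. The argument of $\zeta$ is not constant on this cell, so both signs of $\zeta'$ occur there once $K_l$ is large. For periodicity, take a multiple $M_l$ of $M_{l-1}$ with $M_l(\mu_{l-1}-q_l)\in4\mathbb Z^k$. This proves the claim.

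The vector $\bar q=\mu_n$ is a rational convex combination of $Q$ with positive weights. For a large integer $K$, let

$$\beta_0(x)=h_n(x)-\bar q\cdot x+\frac{\zeta(Kh_n(x))}{K}.$$

This function is odd and has slopes in $G$. It is $M\mathbb Z^k$-periodic for any multiple $M$ of $M_n$ with $M\bar q\in4\mathbb Z^k$, and so it is bounded. For each $q\in Q$, fix a cell where $h_n$ has slope $q$. If $K$ is large, the slope of $\beta_0$ switches between $-\bar q$ and $2q-\bar q$ inside this cell, which gives a wall of direction $\mathbb Rq$.

Finally, let $\beta(x)=\beta_0(NMx)/(NM)$ for a positive integer $N$. It is odd and $\frac1N\mathbb Z^k$-periodic, and it has the same slopes and directions as $\beta_0$. When $N$ is large, $|\beta|\le\eta$ and $W$ contains a full period. ∎
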